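# FREQUENCY ESTIMATION WITHOUT CHOOSING THE NUMBER OF HASH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of Count-Min, learned or not, depends on its number of hash functions, and the best number depends on the input. We ask how much space is needed to match the best choice on all inputs at once. For sketches that return a minimum of ordinary counters, we show that matching $B$ tuned counters takes $\Theta(B\log B)$ counters. We then give a linear sketch that needs only $O(B)$. Like Count-Min, it supports deletions and never underestimates. On every input and for every item, its expected error is at most that of any $B$-counter linear sketch that never underestimates and treats items symmetrically, even one tuned to that input. In particular, $O(m)$ counters give expected error at most $1/m$ times the total frequency outside the $m$ heaviest items.

## 1. INTRODUCTION

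Learned Count-Min (Hsu et al., 2019) learns two things from past data. The first is an oracle that recognizes heavy hitters. The second has received less attention: the number of hash functions $k$, or *depth*, is selected on validation data. Hsu et al. also prove that depth one is best when the hash function can be fitted to a known input. Depth is therefore a hedge against not knowing the input, yet choosing it requires knowledge of the input.

No fixed depth is safe. On a flat input with many items, splitting $B$ counters into $k$ rows multiplies the error by about $k$. Now take the power law $f_j=j^{-\alpha}$ with $\alpha>1$. An item collides in all rows with one of the two heaviest items with probability at least $B^{-k}$, so its expected error is $\Omega(B^{-k})$. We will see that $O(B^{-\alpha})$ is possible.

In this paper, we ask whether a single sketch can be as accurate as the best depth on every input, and at what cost in space. We keep the two properties that make Count-Min useful: it is linear, and it never underestimates.

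Our main contributions are as follows:

- We determine the cost within the Count-Min family. Matching all depths up to $K$ multiplies the space by $\Theta(\log K)$, however items are assigned to counters.
- We introduce *Fourier-Min*, a three-row sketch for which the cost is a constant. It also has an implementation with counters of logarithmic length.
- We prove that Fourier-Min is instance optimal, up to a constant factor in space, among all symmetric linear sketches that never underestimate. The comparison holds item by item and remains valid behind any heavy hitter oracle.

## 2. RELATED WORK

**Tail guarantees.** With $O(m\log(1/\delta))$ counters, Count-Min has error at most $1/m$ times the mass outside the top $m$ items, except with probability $\delta$ (Cormode & Muthukrishnan, 2005). A failure can cost as much as the heaviest item, so bounding the *expected* error requires logarithmic depth. Counter-based algorithms achieve the tail guarantee with $O(m)$ counters but do not support deletions (Berinde et al., 2010). Deterministic linear sketches for point queries use a number of counters at least quadratic in $m$ (Nelson et al., 2014). To our knowledge, no linear sketch of size $O(m)$ that never underestimates was known to achieve this guarantee in expectation.

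**Choosing the depth.** Aamand et al. (2019) determine the effect of depth under the Zipf law. Ting (2018) and Inami & Matsui (2026) choose sketch parameters from data. Fusy & Kucherov (2023) experiment with giving different items different numbers of hash functions. Larsen et al. (2021) show that three rows improve the moments of Count-Sketch, and we use three rows for a similar reason.

**Lower bounds.** Indyk et al. (2021) combine linear programming duality with a rank inequality of Fan & Hoffman (1954) to bound the error of one-sided sketches on the flat input. Section 7 adapts their argument to every input. Lavi (2026) has sharpened the rank inequality to a packing theorem, but we need only the original. Our bound for the Count-Min family starts from a correlation argument used in group testing (Aldridge, 2019).

**Trigonometric moments.** The estimator in one row of our sketch is classical. It is the Christoffel function of a measure on the circle, known in signal processing as the estimator of Capon (1969). Exact recovery of sparse nonnegative measures from Fourier coefficients goes back to Carathéodory. Morgenshtern & Candès (2016) prove stability under a condition that limits clustering of the support. Our technical contribution is a moment bound for random supports that accounts for clusters of every size and is uniform in $m$. Its proof uses the product construction of Ingham (1934) for rapidly decaying kernels.

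## 3. PRELIMINARIES

### 3.1. ESTIMATION ERROR

The input is a vector $f\in\mathbb R_{\ge0}^n$, and $e_i=\tilde f_i-f_i$ is the error on item $i$. Up to normalization, the objective of Hsu et al. is $\mathrm{Err}=\sum_i f_ie_i$. Our upper bounds control each $\mathbf E[e_i]$, so they apply to every query distribution.

Let $\mathrm{tail}_m(f,i)$ be the total frequency that remains after removing $i$ and the $m$ heaviest other items. We also define

$$\tau_B(f,i)=\inf\Big\{\theta>0:\ \sum_{j\ne i}\frac{f_j}{f_j+\theta}\le B\Big\}.$$

### 3.2. ALGORITHMS FOR FREQUENCY ESTIMATION

**Count-Min.** $\mathrm{CM}(k,B)$ has $k$ rows of $\lfloor B/k\rfloor$ counters, with independent, fully random hash functions.

**Layouts.** A *layout* assigns each item a nonempty subset of $W$ counters. A counter holds the total frequency of its items, and an item's estimate is the smallest of its counters. The assignment may be drawn from any distribution that does not depend on the input. This covers unequal rows, item-dependent depths and correlated hash functions.

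**One-sided sketches.** A *one-sided sketch* with $B$ counters is a random matrix $A\in\mathbb R^{B\times n}$ together with an arbitrary decoder of $Af$. We require $\tilde f\ge f$ for every real $f\ge0$ and every outcome of the randomness. The sketch is *symmetric* if the distribution of $A$ is invariant under permutations of the columns. Every $\mathrm{CM}(k,B)$ is symmetric.

## 4. THE FOURIER-MIN ALGORITHM

We hash each item $j$ to a uniformly random point $z_j$ of the complex unit circle and store

$$\mu_t=\sum_jf_jz_j^t,\qquad 0\le t<D.$$

Put $\mu_{-t}=\overline{\mu_t}$ and $T_{ts}=\mu_{s-t}$. For every polynomial $p(z)=\sum_{s<D}c_sz^s$, the counters determine

$$c^*Tc=\sum_jf_j|p(z_j)|^2. \tag{4.1}$$

If $p(z_i)=1$, this is at least $f_i$. One can view $|p|^2$ as a bucket containing $i$ whose shape is chosen *after* the stream has been read. The decoder chooses the best such bucket, so it can avoid the heavy items without being told which they are.

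**Algorithm 1** Fourier-Min($D$)

```
1: keep three independent rows, each with points z_j and counters μ_0..μ_{D-1}
2: procedure UPDATE(j, Δ)
3:     in each row, add Δ·z_j^t to μ_t for every t
4: procedure ESTIMATE(i)
5:     in each row, minimize c*Tc subject to Σ_s c_s·z_i^s = 1
6:     return the smallest of the three values
```

The sketch is one-sided and uses fewer than $6D$ real counters. Line 5 is a least-squares problem. When $T$ is invertible, its value is $1/(v^*T^{-1}v)$, where $v_s=\bar z_i^{\,s}$.

### 4.1. ANALYSIS

Table 4.1 summarizes the results, and Sections 6 and 7 contain the proofs.

| Algorithm | Counters | Expected error, on every input | Analysis |
|---|---|---|---|
| Rows of widths $B, B/2,\dots,B/K$ | $O(B\log K)$ | at most that of each $\mathrm{CM}(k,B)$, $k\le K$ | Theorem 6.1 |
| Any layout with this guarantee | $\Omega(B\log K)$ | even up to a constant factor | Theorem 6.3 |
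| Fourier-Min | $O(B)$ | at most $\tau_B(f,i)$ | Corollary 6.9 |
| Any symmetric one-sided sketch | $B$ | at least $\tau_B(f,i)$ | Theorem 7.2 |

Table 4.1: The cost of not tuning. In the second row, $K\le B$ is large and $n\ge B^2$.

Theorem 6.10 gives a version for integer streams of total frequency at most $N$. It uses $O(m)$ words, including its hash functions, and has expected error $O(\mathrm{tail}_m/m)+1/N$. An update changes $O(\log N)$ counters. For $\log N\le m\le\sqrt N$ and a large universe, every layout needs $\Omega(m\log N)$ counters for the same guarantee (Corollary 6.4).

## 5. CONCLUSION

The need to tune the depth comes from the structure of Count-Min. Linearity and one-sided error do not force it. Up to a constant factor in space, a symmetric one-sided sketch gains nothing from knowing the histogram of frequencies in advance.

The constants in our proof are large, and we have not run experiments. Section 6.4 gives small constants for a weaker measure of error. We claim no gain on the Zipf law with exponent one, where constant depth already works well.

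## 6. ANALYSIS - FULL PROOFS

### 6.1. COUNT-MIN LAYOUTS

**Theorem 6.1.** *Let $K\le B$. Consider independent, fully random rows of widths $\lfloor B/1\rfloor,\dots,\lfloor B/K\rfloor$, which use at most $B(1+\ln K)$ counters. For all $f$, $i$ and $k\le K$, the error $e_i$ is stochastically at most that of $\mathrm{CM}(k,B)$.*

*Proof:* In a row of width $w$, the other items collide with $i$ independently with probability $1/w$. The row's error is therefore stochastically decreasing in $w$. Each of the first $k$ rows has width at least $\lfloor B/k\rfloor$. $\square$

For the converse, we show that a counter has a bounded total benefit, integrated over all support sizes. For $\lambda>0$, let $S_\lambda$ contain each item independently with probability $q=1-e^{-\lambda/n}$. Call $i$ *covered* if each of its counters contains an item of $S_\lambda\setminus\{i\}$. Let $\Phi(\lambda)$ be the probability that a uniformly random item is covered, over the layout and $S_\lambda$.

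**Lemma 6.2.** *For every layout with $W\le n/2$ counters, there is a function $G\ge0$ such that*

$$\Phi(\lambda)\ge\tfrac12e^{-G(\lambda)},\qquad \int_0^\infty G(\lambda)\,d\lambda\le7W,\qquad G(\lambda)\le\frac{4W}{\lambda}.$$

*Proof:* First fix the assignment. While some counter contains exactly one remaining item, discard that item. Each counter causes at most one discard, so the remaining set $R$ has at least $n/2$ items. Ignore the counters with no item of $R$. Every other counter $b$ contains $n_b\ge2$ items of $R$.

Put $x_b=(n_b-1)/n$ and $g(x)=-\ln(1-e^{-x})$. For $i\in R$ and a counter $b$ of $i$, the event that $b$ contains an item of $(S_\lambda\cap R)\setminus\{i\}$ has probability $e^{-g(\lambda x_b)}$. These events are increasing in $S_\lambda$. By Harris's inequality, their intersection has probability at least the product of their probabilities. Averaging over $R$ with the AM-GM inequality gives

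$$\Phi(\lambda)\ge\frac12\exp\Big(-\frac1{|R|}\sum_bn_b\,g(\lambda x_b)\Big).$$

Since $n_b/|R|\le4x_b$, we may take $G(\lambda)=4\sum_bx_bg(\lambda x_b)$. The two bounds on $G$ follow from $\int_0^\infty g=\pi^2/6$ and $g(x)\le1/(e^x-1)\le1/x$. For a random assignment, average $G$ and apply Jensen's inequality. $\square$

We will also use a bound on $r=|S_\lambda\setminus\{i\}|$. Since $r\le e^{r/2}$ and $\mathbf E[e^r]\le e^{(e-1)\lambda}$,

$$\mathbf E[r\cdot\mathbf 1_{r>6\lambda}]\le\mathbf E[e^{r-3\lambda}]\le e^{-\lambda}. \tag{6.1}$$

**Theorem 6.3.** *Let $K\le B$ and $\kappa\ge1$. Suppose that on every $f\in\{0,1\}^n$, a layout has $\mathbf E[\mathrm{Err}]$ at most $\kappa$ times that of each $\mathrm{CM}(k,B)$ with $k\le K$. Then*

$$W\ge\min\Big\{\frac n2,\ \frac B{252}\ln\frac{\sqrt K}{36\ln(14\kappa)}\Big\}.$$

In particular, for $K=B$ and $n\ge B^2$, we need $\Omega(B\log B)$ counters even if the error may be larger by a factor $\exp(B^{1/4})$.

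*Proof:* Assume that $W\le n/2$ and that the outer logarithm is positive. Take

$$\frac B{\sqrt K}\le\lambda\le\frac B{36\ln(14\kappa)},\qquad k=\Big\lfloor\frac B{18\lambda}\Big\rfloor.$$

Then $2\le k\le K$ and $\lambda\ge\sqrt B$, and the rows of $\mathrm{CM}(k,B)$ have width at least $17\lambda$.

Run $\mathrm{CM}(k,B)$ on the indicator vector of $S_\lambda$. Given a set with $r\le6\lambda$, Markov's inequality shows that a row has error at least $t$ with probability at most $6/(17t)\le1/(et)$. The conditional expectation of $e_i$ is then at most $\sum_{t\ge1}(et)^{-k}\le2e^{-k}$. In all cases $e_i\le r$, so (6.1) gives

$$\mathbf E[e_i]\le2e^{-k}+e^{-\lambda}\le7e^{-B/(18\lambda)}.$$

In any layout, $e_i$ does not depend on $f_i$. Thus $\mathrm{CM}(k,B)$ has $\mathbf E[\mathrm{Err}]\le7nq\,e^{-B/(18\lambda)}$, while the given layout has $\mathbf E[\mathrm{Err}]\ge nq\,\Phi(\lambda)$. By Lemma 6.2,

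$$G(\lambda)\ge\frac B{18\lambda}-\ln(14\kappa)\ge\frac B{36\lambda}.$$

Integrating over the range of $\lambda$ proves the claim. $\square$

**Corollary 6.4.** *Suppose a layout with $W\le n/2$ has $\mathbf E[e_i]\le\eta$ for all $i$ whenever $f$ has at most $m+1$ nonzero entries, each equal to $H$. Then*

$$W\ge\frac m{24}\Big(\min\Big\{\ln\frac H\eta,\frac m6\Big\}-\ln4\Big).$$

*Proof:* Take $\lambda=m/6$ and give frequency $H$ to the items of $S_\lambda\cup\{i\}$. If $i$ is covered, then $e_i\ge H$. By (6.1) and Lemma 6.2,

$$\tfrac12e^{-24W/m}\le\Phi(\lambda)\le\eta/H+e^{-m/6}.\qquad\square$$

The proof invokes the hypothesis only for inputs with $\mathrm{tail}_m(f,i)=0$. Taking $H=\lfloor N/(m+1)\rfloor$ therefore gives the comparison in Section 4.1.

### 6.2. FOURIER-MIN

Write $\|p\|^2$ for the mean of $|p|^2$ on the unit circle. It equals the squared length of the coefficient vector. Constants in this section are absolute.

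We need a polynomial of degree $O(m)$ and small norm that equals $1$ at the query point and vanishes at $m$ random points. We start with the polynomial that has exactly those zeros. At angle $y$ from the query point, the logarithm of its modulus fluctuates by only about $\sqrt{m|y|}$. A rapidly decaying kernel can absorb these fluctuations. Since the decoder optimizes over all polynomials, the analysis may use a different kernel for each failure probability.

**Lemma 6.5.** *Let $w$ be uniform on the unit circle. For $|y|\le\pi$ and $0<s\le4/5$,*

$$\mathbf E\left|\frac{e^{\mathrm iy}-w}{1-w}\right|^s\le\exp(2s^2|y|).$$

*Proof:* By symmetry, assume $y>0$. Writing $w=e^{\mathrm i\theta}$, the ratio has modulus $|Y|$, where

$$Y=\cos(y/2)-\sin(y/2)\cot(\theta/2).$$

The variable $Y$ is Cauchy, and its density is the Poisson kernel of the upper half-plane at $e^{\mathrm iy/2}$. The function $|\zeta|^s\cos(s(\arg\zeta-\pi/2))$ is harmonic there, grows sublinearly, and has boundary values $|x|^s\cos(s\pi/2)$. The Poisson formula gives

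$$\mathbf E|Y|^s=\frac{\cos(s(\pi-y)/2)}{\cos(s\pi/2)}\le1+\frac{sy}2\tan\frac{s\pi}2.$$

By convexity, $\tan(s\pi/2)\le\frac54\tan(2\pi/5)\,s\le4s$. $\square$

**Lemma 6.6.** *For every $M>0$, there is a polynomial $\varphi_M$ of degree at most $23M$ such that $\varphi_M(1)=1$ and, for $|y|\le\pi$,*

$$|\varphi_M(e^{\mathrm iy})|\le\min\{1,\ \exp(1-(M|y|)^{2/3})\}.$$

*Proof:* Put $d_j=\lceil e\pi Mj^{-3/2}\rceil$ and

$$\varphi_M(z)=\prod_{j\ge1}\frac{1+z+\dots+z^{d_j-1}}{d_j}.$$

All but finitely many factors equal $1$. The degree is at most $e\pi M\sum_jj^{-3/2}\le23M$. At $e^{\mathrm iy}$, the $j$-th factor has modulus at most $\min\{1,\pi/(d_j|y|)\}$. This is at most $1/e$ whenever $j\le(M|y|)^{2/3}$. $\square$

**Lemma 6.7.** *Let $m\ge1$ and $D=1500m$. Let $w_1,\dots,w_r$, where $r\le m$, be independent and uniform on the unit circle. Define*

$$Z=D\cdot\min\{\|p\|^2:\ \deg p<D,\ p(1)=1,\ p(w_1)=\dots=p(w_r)=0\}.$$

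*Then $\mathbf E[Z^{0.35}]=O(1)$.*

*Proof:* Fix an integer $L\ge1$, put $M=64m/L$, and consider

$$p(z)=\varphi_M(z)^L\prod_{a=1}^r\frac{z-w_a}{1-w_a}.$$

Its degree is at most $23\cdot64m+m<D$, so it is almost surely feasible. By the discrete Parseval identity,

$$Z\le D\|p\|^2=\sum_{\omega^D=1}|p(\omega)|^2. \tag{6.2}$$

For a root of unity $\omega=e^{\mathrm iy}$ with $|y|\le\pi$, put $v=m|y|/L$. Each interval of length one contains the value $v$ of $O(L)$ roots. By Lemma 6.5 and independence, for $0<s\le4/5$,

$$\mathbf E|p(\omega)|^s\le|\varphi_M(\omega)|^{sL}\exp(2s^2Lv). \tag{6.3}$$

*Roots with $v\le1$.* There are $O(L)$ of these. Let $X$ be their contribution to (6.2). Subadditivity of $x^{2/5}$ and (6.3) with $s=4/5$ give $\mathbf E[X^{2/5}]=O(Le^{1.28L})$. Hence

$$\Pr[X>e^{30L}]=O(Le^{-10.72L}).$$

*Roots with $v>1$.* Here $M|y|=64v$, so Lemma 6.6 gives $|\varphi_M(\omega)|\le\exp(-15v^{2/3})$. Apply (6.3) with $s=\frac45v^{-1/3}$. By Markov's inequality,

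$$\Pr\big[|p(\omega)|>1/v\big]\le v^s\exp\big((1.28-12)Lv^{1/3}\big)\le v\exp(-10.72Lv^{1/3}).$$

Since $Lv^{1/3}\ge L+v^{1/3}-1$, these probabilities sum to $O(Le^{-10.72L})$. If none of these events occurs, the roots with $v>1$ contribute at most $\sum v^{-2}=O(L)$ to (6.2).

Combining the two cases, there is a constant $C_0$ such that for every $L\ge1$,

$$\Pr[Z>C_0e^{30L}]\le C_0Le^{-10.72L}.$$

The variable $Z$ does not depend on $L$. Therefore

$$\mathbf E[Z^{0.35}]=O\Big(1+\sum_{L\ge1}e^{10.5L}\cdot Le^{-10.72L}\Big)=O(1).\qquad\square$$

**Theorem 6.8.** *There is a constant $C\ge1$ such that for all $m\ge1$, $f\ge0$ and $i$, Fourier-Min with $D=1500m$ satisfies*

$$\mathbf E[e_i]\le C\cdot\frac{\mathrm{tail}_m(f,i)}m.$$

*Proof:* Among the items other than $i$, call the $m$ largest *heavy* and the rest *light*. Put $F=\mathrm{tail}_m(f,i)$. Consider one row, and let $X$ be its error. Condition on $z_i$ and rotate so that $z_i=1$.

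Let $p$ be the minimizer in Lemma 6.7 for the points of the heavy items. By (4.1),

$$X\le\sum_{j\text{ light}}f_j|p(z_j)|^2.$$

Each light point is uniform and independent of the heavy points, so

$$\mathbf E[X\mid\text{heavy points}]\le F\|p\|^2=FZ/D. \tag{6.4}$$

If $F=0$, the error vanishes almost surely. Otherwise, Jensen's inequality and Lemma 6.7 give $\mathbf E[(XD/F)^{0.35}]=O(1)$, and thus $\Pr[X>tF/D]=O(t^{-0.35})$. The three rows are independent, so

$$\Pr[e_i>tF/D]=O(t^{-1.05}).$$

Integrating over $t\ge1$ gives $\mathbf E[e_i]=O(F/D)$. $\square$

**Corollary 6.9.** *For every $B$, Fourier-Min with $O(B)$ counters has $\mathbf E[e_i]\le\tau_B(f,i)$ for all $f$ and $i$.*

*Proof:* Let $\theta>\tau_B(f,i)$. In the sum defining $\tau_B$, an item with $f_j>\theta$ contributes at least $1/2$, and any other item contributes at least $f_j/(2\theta)$. There are thus at most $2B$ items of the first kind, and the rest have total frequency at most $2B\theta$. Theorem 6.8 with $m=\lceil2C\rceil B$ gives $\mathbf E[e_i]\le\theta$. $\square$

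### 6.3. SHORT COUNTERS AND SPARSE UPDATES

**Theorem 6.10.** *Let $1\le m\le n$ and $0<\eta<1$. Suppose that at query time $f$ is a nonnegative integer vector with sum at most $N$. There is a linear sketch that never underestimates such inputs and satisfies*

$$\mathbf E[e_i]\le C\cdot\mathrm{tail}_m(f,i)/m+\eta.$$

*Its counters and hash functions occupy $O(m)$ words of $O(\log(2nN/\eta))$ bits. An update changes $O(\log(2N/\eta))$ counters.*

*Proof:* We first round the sketch and then make it sparse.

*Rounding.* Put $\delta=\eta/(6000CN)$, and let $P$ be the least prime that is at least $\max\{n,4\pi D/\delta\}$. In each row, use the points $\hat z_j=\exp(2\pi\mathrm i\,h(j)/P)$, where $h$ is a random polynomial of degree at most $m+1$ over $\mathbb F_P$. Replace each coefficient $\hat z_j^{\,t}$ with $t\ge1$ by a fixed-point number within $\delta/2$ of it. Let $\hat T$ be the Hermitian Toeplitz matrix of the resulting counters. Decode with $\hat T+\rho I$, where $\rho=D\delta N$, and cap the estimate at $N$.

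For the analysis of item $i$, set $z_i=\hat z_i$. Obtain every other $z_j$ by rotating $\hat z_j$ through an independent uniform angle in $[0,2\pi/P)$. Given $z_i$, any $m+1$ other points are independent and uniform, which is all that (6.4) and Lemma 6.7 use.

Let $T$ be the exact matrix for these points. Every coefficient is within $\delta$ of $z_j^t$, so $\hat T-T$ has operator norm at most $\rho$. Hence

$$T\preceq\hat T+\rho I\preceq T+2\rho I.$$

The first inequality rules out underestimation. The second adds at most $2\rho\|p\|^2$ to the error, which replaces $F$ by $F+2\rho$ in (6.4). The bound on the expected error grows by $2C\rho/m=\eta/2$.

*Sparse updates.* Put $\ell=\lceil\ln(2N/\eta)\rceil$. If $m\le\ell$, we are done. Otherwise, let $u$ be a power of two in $[m/\ell,2m/\ell]$. Split the items into $u$ groups with a separate $(m+2)$-wise independent hash function. Give each group a rounded sketch with parameter $3\ell$ in place of $m$. The total size is $O(u\ell)=O(m)$, and an update changes $O(\ell)$ counters.

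The number of heavy items in the group of $i$ is binomial with mean at most $\ell$. It exceeds $3\ell$ with probability at most $e^{(e-1)\ell-3\ell}\le\eta/(2N)$, so this event contributes at most $\eta/2$ to the expected error. For any other grouping, the expected error is at most $CF'/(3\ell)+\eta/2$, where $F'$ is the light mass in the group. Finally, $\mathbf E[F']=F/u\le F\ell/m$. $\square$

### 6.4. A NON-ASYMPTOTIC BOUND

The harmonic mean of the error satisfies a tail guarantee with no large constants.

**Lemma 6.11.** *For every $m<D$ with $\mathrm{tail}_m(f,i)>0$, the error $X$ of one row satisfies*

$$\frac1{\mathbf E[1/X]}\le\frac{\mathrm{tail}_m(f,i)}{D-m}.$$

*Proof:* Fix the heavy points. Let $\{q_a\}$ be an orthonormal basis of the polynomials of degree less than $D$ that vanish on them. Put $\Gamma(z)=\sum_a|q_a(z)|^2$, whose mean on the circle is at least $D-m$. The polynomial $p=\sum_a\overline{q_a(z_i)}\,q_a/\Gamma(z_i)$ has $p(z_i)=1$ and $\|p\|^2=1/\Gamma(z_i)$. As in (6.4), the expectation of $X$ given $z_i$ and the heavy points is at most $\mathrm{tail}_m(f,i)/\Gamma(z_i)$. Apply Jensen's inequality to $1/X$ and average over $z_i$. $\square$

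## 7. OPTIMAL ONE-SIDED SKETCHES

We now compare Fourier-Min with arbitrary matrices and decoders. For a matrix $A$, define

$$\varepsilon_i(f)=\min\Big\{\sum_{j\ne i}y_jf_j:\ y\in\mathrm{rowspace}(A),\ y\ge0,\ y_i=1\Big\},$$

with value $\infty$ if there is no such $y$. This quantity does not depend on $f_i$ and is nondecreasing in the other frequencies. By linear programming duality,

$$f_i+\varepsilon_i(f)=\sup\{x_i:\ x\ge0,\ Ax=Af\}.$$

A decoder cannot distinguish these vectors $x$ from $f$. Every one-sided sketch therefore has $e_i\ge\varepsilon_i(f)$.

**Lemma 7.1** (after Fan & Hoffman, 1954). *For every random matrix $A$ with $B$ rows and every $f\ge0$,*

$$\sum_{j:f_j>0}\frac{f_j}{f_j+\mathbf E[\varepsilon_j(f)]}\le B.$$

*Proof:* Fix $A$. Let $J$ contain the items with $f_j>0$ and $\varepsilon_j<\infty$, and let $y^{(j)}$ attain $\varepsilon_j$. Consider the $J\times J$ matrix whose $(j,l)$ entry is $y^{(j)}_lf_l/(f_j+\varepsilon_j)$. It is nonnegative with row sums at most one, so its eigenvalues have modulus at most one. Its rank is at most $B$. Hence its trace $\sum_{j\in J}f_j/(f_j+\varepsilon_j)$ is at most $B$. Take expectations and use the convexity of $x\mapsto f_j/(f_j+x)$. $\square$

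**Theorem 7.2.** *Every symmetric one-sided sketch with $B$ counters has $\mathbf E[e_i]\ge\tau_B(f,i)$ for all $f$ and $i$. Consequently, a single Fourier-Min sketch with $O(B)$ counters has expected error at most that of every such sketch, on every input and every item.*

*Proof:* Let $f'$ be $f$ with its $i$-th entry set to zero. For $j\ne i$, swapping entries $i$ and $j$ of $f'$ gives a vector that is at most $f$ outside coordinate $i$. By symmetry and monotonicity,

$$\mathbf E[\varepsilon_j(f')]\le\mathbf E[\varepsilon_i(f)]\le\mathbf E[e_i].$$

Lemma 7.1, applied to $f'$, shows that $\sum_{j\ne i}f_j/(f_j+\theta)\le B$ for every $\theta>\mathbf E[e_i]$. This proves the first claim. The second follows from Corollary 6.9. $\square$

Finally, we allow predictions that distinguish between items.

**Corollary 7.3.** *Both statements below hold for Fourier-Min with $O(B)$ counters.*

1. *Fix any heavy hitter oracle, however inaccurate. Give unique buckets to the items it selects and send the others to Fourier-Min. On every input and item, the expected error is at most that of Learned Count-Min with the same oracle, $B$ shared counters and any depth.*
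2. *Fix positive tolerances $\theta_1,\dots,\theta_n$. Sketch the vector $(f_j/\theta_j)_j$ and rescale the estimates. Suppose that on an input $f$, some one-sided sketch with $B$ counters achieves $\mathbf E[e_j]\le c\,\theta_j$ for all $j$, where $c>0$. Then Fourier-Min does too. The competitor need not be symmetric and may be designed for $f$, whereas Fourier-Min knows neither $f$ nor $c$.*

*Proof:* For the first statement, apply Theorem 7.2 to the frequencies of the items that the oracle does not select. For the second, put $x_j=f_j/\theta_j$. Lemma 7.1 gives $\sum_jx_j/(x_j+c)\le B$, so $\tau_B(x,i)\le c$ for every $i$. Now apply Corollary 6.9 to $x$. $\square$
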